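# The exact sampling condition for inference on the Lévy measure under noise with a sharp edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lévy process is observed with step $\Delta_n\to0$ up to time $n\Delta_n\to\infty$ under additive i.i.d. noise. It has a Brownian part and positive jumps, and its Lévy density is bounded with bounded derivative away from the origin. Vetter (2014) showed that the Lévy distribution function can be estimated with the same functional limit as without noise if $n\Delta_n^{\kappa}\to0$ for some $\kappa<3/2$. We determine how far this condition can be relaxed for a class of noise densities which are smooth on their support and jump at its edge, including the uniform and the exponential ones. An estimator with the noise-free limit for all such processes exists if and only if $n\Delta_n^{53/21}(\log n)^{4/7}\to0$. The estimator does not use the noise distribution, and the lower bound holds even if that distribution is known.

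**Keywords:** deconvolution, Lévy process, lower bound, microstructure noise, weak convergence.

**AMS subject classifications:** primary, 62G20, 60G51; secondary, 60F17, 62M09.

## 1 Introduction

Consider a Lévy process $X$ with triplet $(a,\sigma^2,\nu)$, where $\sigma^2>0$. The measure $\nu$ lives on $(0,\infty)$ and has a density which, away from the origin, is bounded with bounded derivative. We want to estimate the Lévy distribution function $U(y)=\nu([y,\infty))$, $y>0$, from

$$Z_i=X_{i\Delta_n}+V_i,\qquad i=0,\dots,n. \tag{1.1}$$

The $V_i$ are i.i.d. and independent of $X$. Throughout, $\Delta_n\to0$ and $k_n=n\Delta_n\to\infty$.

Without noise one can count large increments. Bücher and Vetter (2013) proved that if $k_n\Delta_n^2\to0$, the resulting estimator satisfies

$$\sqrt{k_n}\,(\widehat U_n-U)\xrightarrow{w}\mathbb B\quad\text{in }\ell^\infty([\eta,\infty))\text{ for every }\eta>0. \tag{1.2}$$

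Here $\mathbb B$ is a centred Gaussian process with covariance $U(x\vee y)$ whose paths are uniformly continuous on each $[\eta,\infty)$. Related noise-free results are due to Nickl et al. (2016), and Comte and Genon-Catalot (2010) treat density estimation for noisy pure jump processes.

Vetter (2014) discovered that (1.2) survives centred noise with moments of all orders. His pre-averaging estimator needs a much shorter horizon, however, namely $k_n\Delta_n^{\kappa}\to0$ for some $\kappa<1/2$. The cost of the noise thus lies entirely in the sampling condition, and one would like to know how much of it is unavoidable.

We answer this question for noise with a sharp edge. Uniform noise is the simplest example of the bounded errors that Vetter suggests as a model. Exponential noise is the standard example in the limit order book model of Bibinger et al. (2016). For these distributions, and for all others satisfying Assumption 4.1 below, some estimator achieves (1.2) for all processes under consideration if and only if

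$$\gamma_n:=k_n\,\Delta_n^{32/21}\,\big(\log(1/\Delta_n)\big)^{4/7}\longrightarrow0. \tag{1.3}$$

The exponent is not the one suggested by the theory for single jumps. Under such noise, Bibinger, Hautsch and Ristig (2026) estimate a jump size by a difference of local minima, and the optimal accuracy is $h=\Delta_n^{1/3}$. Counting estimated jump sizes would leave a bias of order $h^2$, which points to the condition $k_n\Delta_n^{4/3}\to0$.

Heuristically, one can do better for the following reason. A frequency $T>1/h$ survives the Brownian motion for a time $T^{-2}$. The minimum over a window of duration $h^2$ is attained that close to the jump with probability $(Th)^{-2}$. When this happens, its error inherits the edge of the noise and has a characteristic function of size $(Th)^{-1}$. Each side of a jump therefore retains a fraction $(Th)^{-4}$ of the information at frequency $T$. Using frequencies up to $T$ adds a variance $T^7h^8/k_n$, which the uniform norm multiplies by a logarithm, while the bias requires $T\gg k_n^{1/4}$. This gives (1.3).

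Several ingredients have precedents. Local minima come from the two papers on order prices just cited. Division by an estimated characteristic function is familiar from Neumann (1997). That a few precise observations can carry the high frequencies is known from heteroscedastic deconvolution (Delaigle and Meister, 2008), and oscillating alternatives are used as in Fan (1991). The new elements are the selection of minima by their position and a matching bound on the information that the noisy path contains at each frequency.

Section 2 constructs the estimator. Section 3 proves that (1.3) is sufficient, and Section 4 that it is necessary.

## 2 An estimator based on selected local minima

We mostly drop the index $n$. Integrable functions are identified with signed measures. For a finite signed measure $\mu$ we write $\overline\mu(y)=\mu([y,\infty))$, $\mathcal F\mu(t)=\int e^{itx}\mu(dx)$, $\|\mu\|_1$ for its total variation and $\check\mu$ for its reflection. The law of $X_t$ is $P_t$.

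Let $\ell$ and $m$ be integers and put $\tau=\ell\Delta$ and $p=(\ell/m)\wedge1$. On either side of the time $i\tau$ we form

$$M_i^\pm=\min_{1\le j\le m}Z_{i\ell\pm j},\qquad I_i^\pm=1_{\{\text{the minimising } j\text{ is at most }\ell\}}.$$

For $g\in\{0,1\}$ we compare two windows separated by a gap of length $g\tau$:

$$D_i^g=M_{i+g}^+-M_i^-,\qquad I_i^g=I_{i+g}^+I_i^-,\qquad \widehat Q^g=\frac1{Np^2}\sum_{i\in\mathcal I}I_i^g\,\delta_{D_i^g}.$$

The index set $\mathcal I$, of size $N$, is specified below. Let $Q^g=\mathbb E\widehat Q^g$. The increment $L_i=X_{(i+1)\tau}-X_{i\tau}$ over the gap is independent of the increments and the noise in the two windows. Hence, whatever the noise distribution,

$$Q^1=Q^0*P_\tau. \tag{2.1}$$

We solve (2.1) for $P_\tau$, using short windows at low frequencies and long windows at high frequencies. Put

$$z=\Delta^{-1/21},\qquad\Lambda=\log(1/\Delta),\qquad T_*=z^8\Lambda^{-1/7},$$

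so that $\gamma_n=k/T_*^4$. With $\varepsilon=\gamma_n^{1/5}\vee\Lambda^{-1}$, choose

$$T_1=z^{9/2},\quad m_1=\lceil z^{19/4}\rceil,\qquad T_2=\varepsilon T_*,\quad m_2=\lceil\varepsilon z^7\rceil,\qquad \ell=\Big\lceil\frac{\varepsilon}{T_2^2\Delta}\Big\rceil,$$

and let $\mathcal I=\{i:m_2\le i\ell\le n-m_2-\ell\}$. A subscript $r\in\{1,2\}$ on $p$, $Q^g$ or $\widehat Q^g$ means that $m=m_r$. Under (1.3) we eventually have $m_1<\ell<m_2$, so selection takes place only for $r=2$.

Fix a real, even Schwartz function $K$ with $\mathcal FK=1$ on $[-1,1]$ and $\mathcal FK=0$ outside $[-2,2]$. Set $K_T=TK(T\,\cdot)$, $W_1=K_{T_1}$ and $W_2=K_{T_2}-K_{T_1}$. Define

$$\widehat H_r=\mathcal F^{-1}\big[\mathcal FW_r\cdot\mathcal F\widehat Q_r^1\big/\mathcal F\widehat Q_r^0\big],$$

with $\widehat H_r=0$ if the denominator has a zero in $[-2T_r,2T_r]$. The estimator is

$$\widehat U_n(y)=\frac1\tau\int_y^\infty\Big(\widehat H_1(x)+1_{\{k>z^{16}\}}\widehat H_2(x)\Big)dx. \tag{2.2}$$

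Its tuning parameters depend only on $n$ and $\Delta_n$.

## 3 The asymptotic theory

The condition on $X$ is that of Vetter (2014).

**Assumption 3.1** *We have $\sigma^2>0$. The measure $\nu$ is concentrated on $(0,\infty)$, where it has a positive differentiable density $s$. Both $s$ and $s'$ are bounded on $[\eta,\infty)$ for every $\eta>0$.*

**Assumption 3.2** *The noise has a right-continuous density $f$ of bounded variation which vanishes on $(-\infty,0)$ and satisfies $f(0)>0$.*

Placing the edge at zero is no restriction, as (2.2) uses only differences of observations. In particular, the noise may be centred instead. We write $\overline F(v)=P(V_0\ge v)$ and $\langle x\rangle=|x|\wedge1$.

We use two known results, both valid under Assumption 3.1. First, for every $\eta>0$ and all small $t$,

$$\sup_{y\ge\eta}\big|\overline P_t(y)-tU(y)\big|\le C_\eta t^2. \tag{3.1}$$

See Figueroa-López and Houdré (2009) and Lemma 4.3 in Bücher and Vetter (2013). Second, by the univariate form of Theorem 4.2 in the latter paper, the infeasible estimator $U_n^X(y)=(N\tau)^{-1}\sum_{i\in\mathcal I}1_{\{L_i\ge y\}}$ satisfies

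$$\sqrt{N\tau}\,(U_n^X-U)\xrightarrow{w}\mathbb B\qquad\text{if }N\tau\to\infty\text{ and }N\tau^3\to0. \tag{3.2}$$

We also need the elementary bounds

$$\mathbb E\sup_{u\le t}\langle X_u\rangle^2\le Ct,\qquad \overline F(v)\le e^{-cv}\quad(0\le v\le1). \tag{3.3}$$

The first follows from Doob's inequality once the jumps larger than one are removed. The second follows from $f(0+)>0$.

For the rest of this section, Assumptions 3.1 and 3.2 and condition (1.3) are in force, $n$ is large, and $\eta\in(0,1]$ is fixed. Constants may depend on $\eta$, $f$, $K$ and the law of $X$. Put $\rho=(T_2/m_2)^2$. Since $\Lambda^{-1}\le\varepsilon\to0$, we have

$$\ell=z^{5+o(1)},\quad\tau=z^{-16+o(1)},\quad m_2=z^{7+o(1)},\quad T_2=z^{8+o(1)},\quad p_2=z^{-2+o(1)},\quad\rho=z^{2+o(1)}.$$

Moreover $N\tau/k\to1$ and $\log N\le C\Lambda$. The four relations in which the exact choice of parameters matters are

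$$m_2^3\Delta\to0,\qquad T_2^2\tau\to0,\qquad\frac{\sqrt k}{T_2^2}\le\sqrt\varepsilon,\qquad\frac{\Lambda\rho^2}{T_2p_2^2}=\frac{\Lambda T_2^3}{m_2^2\ell^2}\le\varepsilon^3. \tag{3.4}$$

For the short windows, $|M_i^\pm-X_{i\tau}|$ is at most the largest displacement of $X$ in the window plus the smallest noise variable there. Thus (3.3) gives

$$\int\langle x\rangle^q\,dQ_1^0\le C(m_1\Delta+m_1^{-q}),\qquad q=3,4.$$

As $Q_1^0$ is a probability measure, it follows that

$$\int\langle x\rangle^3dQ_1^0\le\frac C{m_1^3},\qquad\int\langle x\rangle\, dQ_1^0\le\frac C{m_1},\qquad Q_1^0(|x|>\eta/2)\le Cm_1\Delta. \tag{3.5}$$

The long windows need more care. We show that $Q_2^0$ behaves like a Laplace law with parameter $\lambda=m_2f(0)$, in the sense that the operator $\mathcal D_2=1-\lambda^{-2}\partial^2$ nearly undoes it.

**Lemma 3.3** *The following statements hold.*

*(a) $Q_2^0(\mathbb R)\le C$ and $\int\langle x\rangle^3dQ_2^0\le C\tau$.*

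*(b) $Q_2^1(J)\le C\tau/T_2$ for every interval $J\subset[\eta,\infty)$ of length $1/T_2$.*

*(c) $\big\|\mathcal D_2Q_2^0-\ell^{-2}\sum_{j,j'=1}^\ell P_{(j+j')\Delta}\big\|_1\to0$.*

**Proof.** Write $m=m_2$. We have $Q_2^0=\mu^+*\check\mu^-$, where $\mu^\pm=p_2^{-1}P(M_i^\pm-X_{i\tau}\in\cdot\,,\,I_i^\pm=1)$. Let $\xi_j=\pm X_{j\Delta}$. Splitting according to the minimising index gives

$$\mu^\pm(A)=\frac1\ell\sum_{j=1}^\ell\mathbb E\int1_A(\xi_j+v)\,mf(v)\Pi_j(v)\,dv,\qquad\Pi_j(v)=\prod_{1\le i\le m,\ i\ne j}\overline F(v+\xi_j-\xi_i).$$

We first claim that, for either sign, $0\le d\le m$ and $v>0$,

$$\mathbb E\prod_{i=1}^d\overline F(v-\xi_i)\le C(1+d\langle v\rangle)^{-3}. \tag{3.6}$$

By monotonicity we may take $v\le1$. Let $\varsigma$ be the first $i$ with $\xi_i>v/2$. By (3.3), the product is at most $e^{-cvd}+e^{-cv(\varsigma-1)}$, and $P(\varsigma\le i)\le Ci\Delta/v^2$. Summation by parts yields $\mathbb Ee^{-cv(\varsigma-1)}\le C\Delta/v^3$. Since $d^3\Delta\le1$ and the product is at most one, (3.6) follows.

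The factors of $\Pi_j$ with $i>j$ are jointly independent of $\xi_j$ and of the factors with $i<j$, and there are at least $m/2$ of them. Applying (3.6) first to these factors and then to both groups, we get

$$\mathbb E[\Pi_j(v)\mid\xi_j]\le\frac C{(1+m\langle v\rangle)^3},\qquad\frac1\ell\sum_{j=1}^\ell\mathbb E\Pi_j(v)\le\frac C{(1+m\langle v\rangle)^3\,\ell\langle v\rangle}. \tag{3.7}$$

(a) The function $\chi(v)=mf(v)(1+m\langle v\rangle)^{-3}$ has bounded integral, so $\mu^\pm(\mathbb R)\le C$. From $\langle x+v\rangle^3\le4\langle x\rangle^3+4\langle v\rangle^3$, (3.3) and (3.7) we obtain

$$\int\langle x\rangle^3d\mu^\pm\le C\tau+\frac C\ell\int\langle v\rangle^2\chi(v)\,dv\le C\tau+\frac{C\log m}{m^2\ell}\le C\tau.$$

Both bounds pass to the convolution.

(b) Split $\mu^\pm$ into the contributions of $v>\eta/2$ and $v\le\eta/2$. As $\Pi_j$ is nonincreasing, the first has a density bounded by

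$$Cm\ell^{-1}\sum_j\mathbb E\Pi_j(\eta/2)\le C/(m^2\ell)\le C\tau.$$

The second is dominated by $C\ell^{-1}\sum_j\mathcal L(\xi_j)*(\chi1_{[0,\eta/2]})$, where $\mathcal L$ denotes the law. Therefore (2.1) and (3.1) give

$$Q_2^1(J)\le C\tau/T_2+C\sup_{t\le3\tau,\ |x|\le\eta/2}P_t(J+x)\le C(\tau/T_2+\tau^2)\le C\tau/T_2.$$

(c) Fix any sequence $j=j_n\le\ell$ and put $u=mf\Pi_j$. The function $\Pi_j$ is Lipschitz, and in the sense of measures

$$u+\frac{u'}\lambda=\Pi_j(0)\delta_0+\frac1{f(0)}\Big(\Pi_j\,df|_{(0,\infty)}+f\,(\lambda\Pi_j+\Pi_j')\,dv\Big).$$

By (3.3) and $m^3\Delta\to0$, we have $m\max_{i\le m}|\xi_i|\to0$ in probability. Hence $\mathbb E\Pi_j(0)\to1$. Next, $\mathbb E\int_{(0,\infty)}\Pi_j\,|df|\to0$ by (3.7) and dominated convergence.

For the last term fix $x_0\ge1$. By (3.7) and the monotonicity of $\Pi_j$, its expected total variation on $(x_0/m,\infty)$ is at most $C(x_0^{-2}+m^{-2})$. On $(0,x_0/m]$ substitute $v=x/m$. The new integrand $f\,|f(0)\Pi_j+\Pi_j'/m|$ is bounded. For fixed $x>0$, all arguments $v+\xi_j-\xi_i$ lie in $(0,2x/m)$ with probability tending to one. On that event,

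$$-\frac{\Pi_j'(v)}m=\Pi_j(v)\,\frac1m\sum_{i\ne j}\frac f{\overline F}(v+\xi_j-\xi_i)=\Pi_j(v)\big(f(0)+o(1)\big).$$

Letting $n\to\infty$ and then $x_0\to\infty$, we find $\mathbb E\|u+u'/\lambda-\delta_0\|_1\to0$. As the sequence $j_n$ was arbitrary, this is uniform in $j\le\ell$. Thus

$$\Big\|(1+\partial/\lambda)\mu^\pm-\ell^{-1}\sum_j\mathcal L(\xi_j)\Big\|_1\to0.$$

Finally, $\mathcal D_2Q_2^0$ is the convolution of $(1+\partial/\lambda)\mu^+$ with the reflection of $(1+\partial/\lambda)\mu^-$, which proves (c). □

Most of the $D_i^g$ are close to zero, so the empirical measures fluctuate far more there than on $[\eta,\infty)$. We have to show that division by $\mathcal F\widehat Q_r^0$ does not transport these fluctuations. To this end we use the norm

$$\|\mu\|_w=\int\big(1+z^{13}\langle x\rangle^3\big)\,d|\mu|,$$

which satisfies $\|\mu*\mu'\|_w\le4\|\mu\|_w\|\mu'\|_w$. Let $\mathcal D_1$ be the identity, and set

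$$A_r=K_{2T_r}-(\mathcal D_rK_{2T_r})*\widehat Q_r^0.$$

The long windows overlap heavily, but the selection makes this harmless. Divide $\mathcal I$ into consecutive *groups* of $\lfloor m_2/\ell\rfloor$ indices, the last one possibly shorter. Suppose that $i$ and $i'\ge i+4$ lie in one group and that $I_i^g=I_{i'}^g=1$. Then $M_{i+g}^+$ and $M_{i'}^-$ are attained at two different times, each of which belongs to both windows. This has probability zero, as there are no ties. So a group contains at most four indices with $I_i^g=1$.

Consequently, for bounded $\varphi$, the sums of $I_i^g\varphi(D_i^g)$ over the groups satisfy

$$|\text{group sum}|\le4\|\varphi\|_\infty,\qquad\sum_{\text{groups}}\mathbb E(\text{group sum})^2\le4Np_2^2\int\varphi^2dQ_2^g. \tag{3.8}$$

They are also $d$-dependent for some $d$ that does not depend on $n$.

**Lemma 3.4** *We have $\mathbb E\|A_1\|_w\to0$ and $1_{\{k>z^{16}\}}\mathbb E\|A_2\|_w\to0$.*

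**Proof.** For $T\ge1$ we have $\|K_T-K_T(\cdot-x)\|_1\le CT\langle x\rangle$. Since $\widehat Q_1^0$ is a probability measure, (3.5) gives

$$\mathbb E\|A_1\|_w\le CT_1/m_1+Cz^{13}(T_1^{-3}+m_1^{-3})\to0.$$

Now let $k>z^{16}$. For every $q$ we have $|\mathcal D_2K_{2T_2}(x)|\le C_q\rho T_2(1+T_2|x|)^{-q}$. Lemma 3.3(a) yields

$$\mathbb E\int\langle x\rangle^3|A_2(x)|\,dx\le C\rho(T_2^{-3}+\tau)=z^{-14+o(1)}.$$

It remains to treat $\int_{-1}^1|A_2|$. By Lemma 3.3(c), (3.3) and (3.4),

$$\|\mathbb EA_2\|_1\le o(1)+CT_2\sqrt\tau\to0.$$

By (3.8),

$$\int\operatorname{Var}A_2(x)\,dx\le\frac{C\rho^2T_2}{Np_2^2}=\frac{z^{o(1)}}k\to0.$$

The Cauchy–Schwarz inequality completes the proof. □

The last preparation is a standard bracketing bound.

**Lemma 3.5** *Let $(H_i,G_i)$ be a finite $d$-dependent sequence of pairs of random functions on an interval $J$, with $d$ fixed. Suppose that $|H_i|\le b$, that $G_i$ is nonincreasing with values in $[0,b]$, and that $|H_i(y)-H_i(y')|\le|G_i(y)-G_i(y')|$. If $\sum_i\mathbb EH_i^2\le v$ and $\sum_i\mathbb EG_i\le b\Gamma$ on $J$, where $\Gamma\ge2$, then*

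$$\sup_J\Big|\sum_i(H_i-\mathbb EH_i)\Big|=O_p\big(\sqrt{v\log\Gamma}+b\log\Gamma\big).$$

**Proof.** Divide $J$ into at most $\Gamma+1$ intervals on which $\sum_i\mathbb EG_i$ varies by at most $b$. Fix one of them and a point $y_0$ in it, and let $O_i$ be the oscillation of $G_i$ there. Then $0\le O_i\le b$, $\sum\mathbb EO_i\le b$ and $\sum\mathbb EO_i^2\le b^2$. The supremum over this interval is at most

$$\Big|\sum_i(H_i-\mathbb EH_i)(y_0)\Big|+\Big|\sum_i(O_i-\mathbb EO_i)\Big|+2b.$$

Split each sum into $d+1$ sums of independent terms, and apply Bernstein's inequality with a union bound. □

**Theorem 3.6** *Suppose that Assumptions 3.1 and 3.2 hold and that $\gamma_n\to0$. Then the estimator (2.2) satisfies*

$$\sqrt{k_n}\,\sup_{y\ge\eta}|\widehat U_n(y)-U_n^X(y)|=o_p(1)$$

*for every $\eta>0$. In particular, (1.2) holds.*

**Proof.** Since $\eta$ is arbitrary, it suffices to consider $y\ge2\eta$. Statements about $r=2$ refer to the case $k>z^{16}$.

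By Lemma 3.4 we may work on the event $\|A_r\|_w\le1/8$. There the series $\kappa_r=\delta_0+A_r+A_r*A_r+\cdots$ converges, and $\|\kappa_r\|_w\le2$. On $[-2T_r,2T_r]$ we have $\mathcal F(\mathcal D_r\widehat Q_r^0)=1-\mathcal FA_r=1/\mathcal F\kappa_r$. This gives the exact decomposition

$$\widehat H_r=W_r*P_\tau+\kappa_r*(\mathcal D_rW_r)*R_r,\qquad R_r=\widehat Q_r^1-P_\tau*\widehat Q_r^0,$$

and $\mathbb ER_r=0$ by (2.1). Put $\psi=\overline{\mathcal D_2W_2}$, $\beta_1=\sqrt k\,\tau^{-1}\overline R_1$ and $\beta_2=\sqrt k\,\tau^{-1}\psi*R_2$. Then

$$\sqrt k(\widehat U_n-U)=\sqrt k\big(\tau^{-1}K_T*\overline P_\tau-U\big)+\kappa_1*K_{T_1}*\beta_1+1_{\{k>z^{16}\}}\kappa_2*\beta_2, \tag{3.9}$$

where $T=T_2$ if $k>z^{16}$ and $T=T_1$ otherwise.

*The bias.* The kernel $K$ is even and decays rapidly, and $U''$ is bounded on $[\eta,\infty)$. By (3.1), the first term in (3.9) is therefore $O(\sqrt k(\tau+T^{-2}))$, uniformly in $y\ge2\eta$. This tends to zero by (3.4), and because $\sqrt k\,T_1^{-2}\le1/z$ when $k\le z^{16}$.

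*Low frequencies.* With $m=m_1$, define the centred functions

$$H_i(y)=1_{\{D_i^1\ge y\}}-1_{\{L_i\ge y\}}-\overline P_\tau(y-D_i^0)+\overline P_\tau(y).$$

Uniformly in $y\ge\eta$ we have

$$\beta_1=\sqrt k(U_n^X-U)+O(\sqrt k\,\tau)+\frac{\sqrt k}{N\tau}\sum_iH_i.$$

The variable $D_i^1-L_i$ is independent of $L_i$ and has law $Q_1^0$. So (3.1) and (3.5) give, for $y\ge\eta$,

$$\mathbb EH_i(y)^2\le4\int|\overline P_\tau(y-x)-\overline P_\tau(y)|\,Q_1^0(dx)\le C\tau\Big(\frac1{m_1}+\tau+\frac{m_1}\ell\Big)=\tau z^{-1/4+o(1)}.$$

Let $G_i$ be the sum of the four terms of $H_i$, all taken with a plus sign. Then $\mathbb EG_i\le C\tau$ on $[\eta,\infty)$, and Lemma 3.5 applies with $b=4$ and $\Gamma=Ck$. As $k\le z^{32}$, it shows that

$$\sup_{y\ge\eta}\big|\beta_1-\sqrt k(U_n^X-U)\big|=o(1)+O_p\big(z^{-1/8+o(1)}+k^{-1/2}\log k\big)=o_p(1). \tag{3.10}$$

Hence $\beta_1\xrightarrow{w}\mathbb B$ on $[\eta,\infty)$ by (3.2).

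On the whole line, apply the lemma to $1_{\{D_i^1\ge y\}}-\overline P_\tau(y-D_i^0)$ with $v=\Gamma=N$. This gives $\sup_{\mathbb R}|\beta_1|=O_p(z^{8+o(1)})$.

The measure $\kappa_1*K_{T_1}$ has total mass one, since $\int A_1=0$. Its $\|\cdot\|_w$-norm is bounded, so its variation outside $[-1/z,1/z]$ is $O(z^{-10})$. Thus

$$\sup_{y\ge2\eta}|\kappa_1*K_{T_1}*\beta_1-\beta_1|\le C\sup_{y,y'\ge\eta,\ |y-y'|\le1/z}|\beta_1(y)-\beta_1(y')|+O_p(z^{-2+o(1)}).$$

The right-hand side is $o_p(1)$, because $\mathbb B$ is uniformly continuous on $[\eta,\infty)$.

*High frequencies.* The function $\psi$ has total variation at most $C\rho$, and for every $q$

$$|\psi(x)|\le C_q\big(\rho(1+T_2|x|)^{-q}+(1+T_1|x|)^{-q}\big).$$

Use Lemma 3.3(b) on $[\eta/2,\infty)$, and Lemma 3.3(a) with a large $q$ on the complement. This gives

$$\sup_{y\ge\eta}\int\psi(y-x)^2Q_2^1(dx)\le C\tau\Big(\frac{\rho^2}{T_2}+\frac1{T_1}\Big).$$

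With $m=m_2$ we have

$$\beta_2(y)=\frac{\sqrt k}{N\tau p_2^2}\sum_i\Big(I_i^1\psi(y-D_i^1)-I_i^0(\psi*P_\tau)(y-D_i^0)\Big).$$

We apply Lemma 3.5 to the group sums. The monotone functions are obtained by replacing $\psi(x)$ with $\int_x^\infty|\psi'|$ and the minus sign with a plus sign. By (3.8), Jensen's inequality and (2.1), we may take $b=C\rho$, $\Gamma=N$ and $v=CNp_2^2\sup_y\int\psi(y-x)^2Q_2^1(dx)$. Using (3.4) and $k>z^{16}$, we obtain

$$\sup_{y\ge\eta}|\beta_2|=O_p\bigg(\Big(\frac{\Lambda\rho^2}{T_2p_2^2}+\frac\Lambda{T_1p_2^2}\Big)^{1/2}+\frac{\rho\Lambda}{p_2^2\sqrt k}\bigg)=O_p\big(\varepsilon^{3/2}+z^{-1/4+o(1)}\big).$$

On the whole line we may take $v=CNp_2^2\rho^2$, which gives $\sup_{\mathbb R}|\beta_2|=O_p(z^{12+o(1)})$. The variation of $\kappa_2$ outside $[-\eta,\eta]$ is $O(z^{-13})$. Hence $\sup_{y\ge2\eta}|\kappa_2*\beta_2|=o_p(1)$. Together with (3.9) and (3.10), this proves the theorem. □

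## 4 The lower bound

For the converse we require the noise density to be smooth apart from its edges.

**Assumption 4.1** *For some $v_1\in(0,\infty]$, the right-continuous density $f$ is positive on $[0,v_1)$ and zero elsewhere. On $(0,v_1)$, the function $\log f$ has continuous and bounded derivatives of orders one to four.*

This implies Assumption 3.2. It holds for uniform and exponential noise, and for normal noise truncated to a bounded interval.

In this section $h=\Delta^{1/3}=z^{-7}$ and $m=\lceil1/h\rceil$, and $n$ is large. The key lemma bounds the information that one side of a jump carries at frequency $t$.

**Lemma 4.2** *Let Assumption 4.1 hold. Let $S_0=0,S_1,\dots,S_{2m}$ be a random walk with $\mathcal N(0,\sigma^2\Delta)$ steps, independent of the noise, and put $Y_i=S_i+V_i$. Then, for all $t\ne0$,*

$$\Phi(t):=\mathbb E\,\big|\mathbb E[e^{itS_{2m}}\mid Y_1,\dots,Y_{2m}]\big|^2\le C\big((|t|h)^{-4}+h\big).$$

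**Proof.** We may assume $|t|h\ge1$. By Jensen's inequality, conditioning on further variables can only increase $\Phi$. We will reveal which observations are close to an edge, and all of the walk except for two coordinates.

*Step 1: labels.* Choose a $C^4$ function $\vartheta$ with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$, such that $(\vartheta^{(j)})^2\le C\vartheta(1-\vartheta)$ for $1\le j\le4$. A shifted Beta$(8,8)$ survival function will do.

Given $V_i=v$, assign to $i$ the label $1$ with probability $\vartheta(v/h)$, the label $2$ with probability $\vartheta((v_1-v)/h)$, and the label $0$ otherwise. Label $2$ does not occur if $v_1=\infty$. The labels are i.i.d. and are nonzero with probability at most $Ch$. Given the labels, the $V_i$ are independent with densities $f_0$, $f_1$ or $f_2$.

By Leibniz' rule, $f_0\in C^4(\mathbb R)$ and

$$\int f_0^{(j)}=0,\qquad\int\frac{(f_0^{(j)})^2}{f_0}\le Ch^{1-2j},\qquad1\le j\le4. \tag{4.1}$$

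The density $f_1$ is $C^4$ on $[0,\infty)$, and there

$$\frac{(f_1^{(j)})^2}{f_1}\le Ch^{-1-2j}\,1_{[0,2h]},\qquad0\le j\le2. \tag{4.2}$$

The mirror image of (4.2) holds for $f_2$.

Let $d_1\ge0$ be the distance from $2m$ back to the last nonzero label, truncated at $m$, and put $i_*=2m-d_1$. Let $d_2\ge1$ be the distance from $i_*$ back to the preceding nonzero label, again truncated at $m$. Then $d_1$ and $d_2$ are independent, and

$$P(d_r=d)\le Ch\qquad\text{for }d<m,\ r=1,2. \tag{4.3}$$

Until Step 4, all expectations are conditional on the labels.

*Step 2: a two-dimensional posterior.* Put $\sigma_r=\sigma\sqrt{d_r\Delta}\le Ch$ and

$$\theta_1=(S_{2m}-S_{i_*})/\sigma_1,\qquad\theta_2=(S_{i_*}-S_{i_*-d_2})/\sigma_2.$$

If $d_1=0$, let $\theta_1$ be an independent standard normal variable instead. Gaussian regression gives $S_i=\widetilde S_i+c_{i1}\theta_1+c_{i2}\theta_2$, where $\widetilde S$ is independent of $\theta$ and $0\le c_{ir}\le\sigma_r$. Moreover,

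$$c_{i1}=0\ \ (i\le i_*),\qquad c_{i2}=0\ \ (i\le i_*-d_2),\qquad c_{i_*2}=\sigma_2,\qquad c_{2m,r}=\sigma_r.$$

Given $Y$ and $\widetilde S$, the density of $\theta$ is

$$\pi(\theta)\propto e^{-|\theta|^2/2}\,f_*(Y_{i_*}-\widetilde S_{i_*}-\sigma_2\theta_2)\prod_{i>i_*-d_2,\ i\ne i_*}f_0(Y_i-\widetilde S_i-c_{i1}\theta_1-c_{i2}\theta_2),$$

where $f_*$ is the density belonging to the label of $i_*$. We have to bound $\mathbb E|\mathcal F\pi(t\sigma_1,t\sigma_2)|^2$.

We treat the case $f_*=f_1$. The case $f_*=f_2$ is symmetric. For $f_*=f_0$ one uses (4.1) in place of (4.2), and the boundary terms below are absent.

The density $\pi$ vanishes outside a half-plane $\{\theta_2\le u\}$, on which it is $C^4$ with rapidly decaying derivatives. For $0\le j_1,j_2\le2$, let $H_{j_1j_2}$ be the value of $\partial_1^{j_1}\partial_2^{j_2}\pi/\pi$ at the true $\theta$. We claim that

$$\mathbb EH_{j_1j_2}^2\le C,\qquad\mathbb E\big[H_{j_1j_2}^21_{\{V_{i_*}\le\sigma_2\}}\big]\le C\sigma_2/h. \tag{4.4}$$

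By Leibniz' rule, $H_{j_1j_2}$ is a sum of boundedly many products of three independent variables. The first is a polynomial in $\theta$. The second is $(-\sigma_2)^j(f_1^{(j)}/f_1)(V_{i_*})$ with $j\le2$, and it satisfies both bounds in (4.4) by (4.2).

The third is a derivative of order at most four of the product of the $f_0$-factors, divided by that product. Expand it by assigning each differentiation to an index $i$. By (4.1), two terms are orthogonal unless they involve the same set of indices. A given set arises in at most $4^4$ terms. A term involving $j$ distinct indices has second moment at most $(Ch)^j$, by (4.1) and $c_{ir}\le Ch$. There are at most $(2m)^j$ sets of size $j$, and $mh\le2$. So the third variable has a bounded second moment, and (4.4) follows.

*Step 3: integration by parts.* Let $\varphi\in C^2(-\infty,u]$ decay rapidly together with its derivatives. Two integrations by parts bound $|\mathcal F\varphi(x)|$ by $|\varphi(u)|/|x|+2\|\varphi''\|_1/x^2$. Combining this with the trivial bound for $|x|\le1$, we get

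$$|\mathcal F\varphi(x)|\le\frac{4(\|\varphi\|_1+\|\varphi''\|_1)}{1+x^2}+\frac1{|x|}\int_{u-1}^u(|\varphi|+|\varphi'|). \tag{4.5}$$

In the direction $\theta_1$ there is no boundary, so $(1+x_1^2)\mathcal F\pi(x_1,x_2)=\mathcal F[(1-\partial_1^2)\pi](x_1,x_2)$. Apply (4.5) to $(1-\partial_1^2)\pi(\theta_1,\cdot)$ and integrate over $\theta_1$.

The integral of $|\partial_1^{j_1}\partial_2^{j_2}\pi|$ over a subset of the half-plane is the posterior mean of $|H_{j_1j_2}|$ times the indicator of that subset. The strip $u-1\le\theta_2\le u$ corresponds to the event $\{V_{i_*}\le\sigma_2\}$. Hence Jensen's inequality and (4.4) give

$$\mathbb E|\mathcal F\pi(t\sigma_1,t\sigma_2)|^2\le\frac C{(1+t^2\sigma_1^2)^2}\Big(\frac1{(1+t^2\sigma_2^2)^2}+\frac1{t^2\sigma_2h}\Big).$$

*Step 4: averaging over the labels.* We use (4.3), $\Delta=h^3$ and $\sum_{d\ge1}(1+t^2\sigma^2\Delta d)^{-2}\le C/(t^2\Delta)$. They give

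$$\mathbb E(1+t^2\sigma_1^2)^{-2}\le C\big(h+(th)^{-2}\big),\qquad\mathbb E(1+t^2\sigma_2^2)^{-2}\le C(th)^{-2},$$

and also $\mathbb E\sigma_2^{-1}\le C\Delta^{-1/2}(h\sqrt m+m^{-1/2})\le C/h$. By independence, $\Phi(t)\le C(h+(th)^{-2})(th)^{-2}$, which proves the lemma. □

Next we pass from one side of one jump to the full sample.

**Lemma 4.3** *Let Assumption 4.1 hold, and let $X=X'+\sigma B+X''$ with independent summands. Here $X'$ is a Lévy process, $B$ is a standard Brownian motion, and $X''$ is compound Poisson with intensity $\lambda_0$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of (1.1) when the jumps of $X''$ have density $g_0$ and $g_0+\varphi$, respectively. If $g_0\ge1/6$ on $[1,4]$ and $\varphi$ is bounded with support in $[2,3]$, then*

$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le Ck\int|\mathcal F\varphi(t)|^2\big((th)^{-8}+h^2\big)\,dt,$$

*where $C$ depends only on $f$, $\sigma$ and $\lambda_0$.*

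**Proof.** Revealing information can only increase the divergence. We reveal $X'$ and subtract it, so we may assume $X'=0$. We also reveal the jump times of $X''$, which have the same law under both hypotheses.

To a jump in $((i-1)\Delta,i\Delta]$ attach the block $[(i-1-2m)\Delta,(i+2m)\Delta]$. Call the jump *isolated* if its block lies in $[0,k]$ and meets no other block. Blocks have length $O(h^2)$, so the expected number of non-isolated jumps in $[0,k]$ is $O(kh^2)$. We reveal their sizes. Each of these contributes at most $6\|\varphi\|_2^2$, since the $\chi^2$-divergence dominates the Kullback–Leibler divergence.

For an isolated jump, of size $\xi$, we reveal the increment $D$ of $X$ over its block, together with

$$Y_j^-=Z_{i-1-2m+j}-X_{(i-1-2m)\Delta},\qquad Y_j^+=Z_{i+2m-j}-X_{(i+2m)\Delta},\qquad1\le j\le2m.$$

Outside the interiors of the isolated blocks we reveal all Brownian increments and noise variables, which contribute nothing. Together these data determine the sample. Given the jump times, the pieces just listed are independent, so their divergences add.

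Consider one isolated jump. The vectors $Y^\pm$ are independent copies of the observations in Lemma 4.2, with underlying walks $S^\pm$. We have $D=\xi+\Xi$, where

$$\Xi=S^-_{2m}-S^+_{2m}+\sigma(B_{i\Delta}-B_{(i-1)\Delta}),$$

and $\xi$ is independent of $(\Xi,Y^-,Y^+)$. Let $\pi_Y$ be the conditional law of $\Xi$ given $(Y^-,Y^+)$. By independence of the two sides, $\mathbb E|\mathcal F\pi_Y(t)|^2\le\Phi(t)^2$. The contribution of the jump is at most

$$\mathbb E\int\frac{(\varphi*\pi_Y)^2}{g_0*\pi_Y}.$$

Put $\delta_Y=\pi_Y(|x|>1/2)$. If $\delta_Y\le1/2$, the denominator is at least $1/12$ on $[3/2,7/2]$. In all other cases we use the Cauchy–Schwarz inequality, which bounds the integrand by $6\,\varphi^2*\pi_Y$. Altogether, the integral is at most

$$12\|\varphi*\pi_Y\|_2^2+12\,\delta_Y\|\varphi\|_2^2.$$

Now $\mathbb E\delta_Y\le4\,\mathbb E\Xi^2\le Ch^2$, and the expected number of isolated jumps is at most $\lambda_0k$. Plancherel's theorem and Lemma 4.2 finish the proof. □

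Statement (1.2) concerns a fixed process, so a minimax bound with alternatives that move with $n$ would not contradict it. We therefore construct a single Lévy density at which a given sequence of estimators fails. Define the seminorm

$$|G|_n=\sup\big\{|G(y)-G(y')|:\ y,y'\in[2,3]\cap\mathbb Q,\ |y-y'|\le\Delta_n^{1/3}\big\}.$$

**Theorem 4.4** *Let $f$ satisfy Assumption 4.1, let $(a,\sigma^2,s_0)$ satisfy Assumption 3.1, and let $\delta>0$. Then there is $c>0$ with the following property. Suppose that $\gamma_n$ is bounded away from zero along an infinite set $\mathcal N$ of sample sizes, and let $\widetilde U_n$ be arbitrary estimators, which may depend on $f$, $a$, $\sigma$ and $s_0$. Then there is a Lévy density $s$ satisfying Assumption 3.1, equal to $s_0$ outside $[2,3]$ and with $|s-s_0|+|s'-s_0'|\le\delta$, such that under $(a,\sigma^2,s)$*

$$\limsup_{n\in\mathcal N}P\Big(\sqrt{k_n}\,|\widetilde U_n-U|_n\ge c\,\big(\gamma_n^{7/22}\wedge\Delta_n^{-1/8}\big)\Big)\ge\frac12.$$

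**Proof.** Let $\phi$ be the third derivative of a smooth function with compact support in $(0,1)$, normalised so that $\|\phi\|_\infty=1$. Then $\mathcal F\phi'(t)=O(t^4)$ at zero. For $n\in\mathcal N$ and a small constant $A>0$, put

$$b_n=\gamma_n^{1/11}\wedge z^{3/4},\qquad T=b_nT_*,\qquad\Psi_{n,y}(u)=A\,b_n^{7/2}k^{-1/2}\phi(T(u-y)).$$

For large $n\in\mathcal N$ we have $T\ge1/h$. Adding $\Psi_{n,y}'$ to the Lévy density subtracts $\Psi_{n,y}$ from $U$. Since $k=\gamma_nT_*^4$,

$$\|\Psi_{n,y}''\|_\infty\le CAb_n^{11/2}\gamma_n^{-1/2}\le CA,\qquad\|\Psi_{n,y}'\|_\infty\le CA/T. \tag{4.6}$$

A change of variables gives

$$k\int|\mathcal F\Psi_{n,y}'(t)|^2\big((th)^{-8}+h^2\big)dt\le CA^2b_n^7\big(T^{-7}h^{-8}+Th^2\big)\le CA^2\Lambda, \tag{4.7}$$

because $T_*^{-7}h^{-8}=\Lambda$ and $b_n^8T_*h^2\le1$.

Choose $n_1<n_2<\cdots$ in $\mathcal N$ such that the corresponding frequencies satisfy $T_{(j)}\ge4^j$. The interval $[2+2^{-j},2+2^{1-j}]$ contains $\Gamma_j=\lfloor T_{(j)}^{1/2}\rfloor$ disjoint open intervals of length $1/T_{(j)}$. Let $\omega_j$ be the left endpoint of one of them, chosen uniformly and independently over $j$. Set

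$$s_\omega=s_0+\sum_{j\ge1}\Psi'_{n_j,\omega_j}.$$

The summands have disjoint supports, which accumulate only at $2$. By (4.6) their sum is $O((u-2)^2)$ there. So $s_\omega$ is differentiable everywhere, and $|s_\omega-s_0|+|s_\omega'-s_0'|\le CA$. Let $c_0=\min_{[1,4]}s_0$ and take $A$ so small that $CA\le\delta\wedge(c_0/2)$. Then every $s_\omega$ has the required properties.

Write

$$s_\omega=(s_0-c_01_{[1,4]})+3c_0g_\omega.$$

Here $g_\omega$ is a probability density which is at least $1/6$ on $[1,4]$, and this remains true if one summand is omitted from $s_\omega$. We are thus in the setting of Lemma 4.3 with $\lambda_0=3c_0$.

Fix a large $j$ and all coordinates of $\omega$ except $\omega_j$, and let $n=n_j$. By (4.7), each of the $\Gamma_j$ possible laws of the sample has divergence at most $CA^2\Lambda$ from the law in which the $j$th summand is omitted. Also $\log\Gamma_j\ge\Lambda/7$. By Fano's inequality (Tsybakov, 2009, Chapter 2), any rule for identifying $\omega_j$ has average error probability at least

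$$1-\frac{CA^2\Lambda+\log2}{\log\Gamma_j}\ge\frac12,$$

provided that $A$ is small and $j$ is large.

The $\Gamma_j$ functions $U_\omega$ are at least $Ab_n^{7/2}k^{-1/2}$ apart in $|\cdot|_n$. Apply the last bound to the rule which picks the one nearest to $\widetilde U_n$. It shows that

$$q_j(\omega)=P_\omega\big(\sqrt k\,|\widetilde U_n-U_\omega|_n\ge Ab_n^{7/2}/2\big)$$

has mean at least $1/2$ over $\omega$. By the reverse Fatou lemma, so does $\limsup_jq_j(\omega)$. Hence some $\omega$ satisfies $\limsup_jq_j(\omega)\ge1/2$. Since $b_n^{7/2}=\gamma_n^{7/22}\wedge\Delta_n^{-1/8}$, the claim holds with $c=A/2$. □

**Corollary 4.5** *Let the noise satisfy Assumption 4.1, up to a shift. There are estimators which satisfy (1.2) for every Lévy process obeying Assumption 3.1 if and only if*

$$n\,\Delta_n^{53/21}(\log n)^{4/7}\to0.$$

**Proof.** Both this condition and (1.3) force $\log n\asymp\log(1/\Delta_n)$, so they are equivalent. Sufficiency is Theorem 3.6. Conversely, (1.2) and the continuity of $\mathbb B$ imply $\sqrt{k_n}\,|\widehat U_n-U|_n\to0$ in probability. By Theorem 4.4, this cannot hold for all processes unless $\gamma_n\to0$. □

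**Remark 4.6** Centred uniform and exponential errors satisfy the hypotheses of Vetter (2014). For these errors and $k_n=\Delta_n^{-\kappa}$, his theorem covers $\kappa<1/2$, whereas the exact range is $\kappa<32/21$. For $32/21<\kappa<2$ the noise-free limit theorem still holds. In that range, however, Theorem 4.4 shows that every estimator based on the noisy data misses the rate $k_n^{-1/2}$ in the uniform norm by a power of $\Delta_n$, for some fixed process and infinitely many $n$. So no method can recover the sampling condition of Bücher and Vetter (2013) under this noise. □

**Remark 4.7** Theorem 3.6 needs no moments of the noise and, apart from the edge, only bounded variation of its density. It does rely on the edge. It therefore does not cover Gaussian errors, which Vetter's theorem allows. Nor do we treat densities that behave like $v^{\alpha-1}$ at the edge with $\alpha\ne1$, as in the model of Bibinger, Grüber and Jirak (2026). When $\gamma_n\to\infty$, we do not claim that the rate in Theorem 4.4 is attained. □
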